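# Incentive Compatibility in Stochastic Dynamic Games: Dominance Against Non-Bankrupting and Computable Opponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We address mechanism design for stochastic dynamic games with finitely many types and outcomes, private values, independent Markov types with private transition laws, and long-term average utilities. We take any finite-state mechanism in which truth-telling is a Nash equilibrium with payoffs independent of the initial state, and strengthen it in two ways. If players submit sealed tests of one another's bids and do not observe the resulting fines, truth-telling becomes a Dominant Strategy Non-Bankrupting Equilibrium. If a computationally unrestricted planner runs the tests itself, truth-telling becomes dominant against all computable opponents, without fines. Some restriction on the opponents is necessary for efficiency, and so is the secrecy of the fines.

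For polynomial-time planners, the question turns on cryptography. Suppose that bids are public, the game has finite rational data, and occasional false bids must be tolerated. Approximate dominance among players with a fixed polynomial time bound is then achievable if key agreement is impossible even infinitely often. If key agreement exists, it is in general incompatible with approximate efficiency.

## I. Introduction

Electricity markets are acquiring participants with memory. A load that is curtailed today must recover the energy tomorrow, a battery carries its charge overnight, and a wind producer receives a new private forecast every morning. A market with such participants is a stochastic dynamic game, in which private information persists and responds to the operator's decisions.

Efficient mechanisms for these games are known [3], [4], but they render truth-telling only a Nash equilibrium or a variant of it. A player who expects its rivals to react to its past bids may still profit from lying. Satchidanandan and Dahleh [1] proposed the stronger Dominant Strategy Non-Bankrupting Equilibrium (DNBE), in which truth-telling must be optimal against all opponents who never risk bankruptcy. They attained it for two-stage games with independent and identically distributed (IID) types. They presented this as a step toward a larger goal, namely, to surpass Nash equilibrium in broad classes of dynamic games.

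Persistence creates a new obstacle. The planner can check that the bids have the right statistics. However, a liar may gain when its rivals' bids are correlated with its *true* type, which the planner never sees. Two players who share a secret sequence can create this correlation while their bids have exactly the truthful distribution.

We show how to overcome this obstacle, and when it cannot be overcome. The games are finite, values are private, types evolve independently, and players communicate only through the mechanism. The positive results start from any finite-state Nash mechanism whose long-run payoffs do not depend on the initial state.

1. **Non-bankrupting opponents.** Sealed tests turn truth-telling into a DNBE without changing any outcome, provided that bids do not depend on fines, as in [1] (Theorem 1).
2. **Computable opponents.** Truth-telling can be made dominant against any given countable family of bidding policies, such as all probabilistic computer programs. The deviating player is unrestricted and no fines are used. No computational bound is placed on the planner (Theorem 2).
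3. **Necessity of the restrictions.** In a two-stage game with daily forecasts, no nearly efficient mechanism with finite utilities has a dominant strategy equilibrium. If players observe their own payments, none has a DNBE (Theorem 3).
4. **Polynomial time.** Suppose that bids are public and that $\sqrt L$ false bids in $L$ days must be tolerated. An approximate version of the second result holds for polynomial-time planners and players if key agreement can always be broken, and fails if key agreement exists (Theorem 4).

Section II formulates the problem. Section III develops the two mechanisms, Section IV establishes their limits, and Section V treats polynomial time. Section VI describes an application to demand response, Section VII discusses related work, and Section VIII concludes.

**Notation:** Boldface denotes vectors and a hat denotes a bid. We write $x^l$ for a sequence up to day $l$, and $\mathbb 1\{\cdot\}$ for an indicator. "Azuma's inequality" is the bound $\mathbb P(\max_{l\le L}M(l)\ge x)\le e^{-x^2/(2Lb^2)}$ for a supermartingale that starts at zero and has increments bounded by $b$ in absolute value.

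## II. Problem Formulation

A stochastic dynamic game with $n\ge2$ players and a social planner consists of

1. finite type spaces $\Delta_i$ and a finite outcome set $\mathcal O$;
2. for each player $i$, a set $\Theta_i$ of transition kernels from $\Delta_i\times\mathcal O$ to $\Delta_i$, and a privately known *supertype* $\theta_i\in\Theta_i$;
3. privately observed types $\delta_i(l)\sim\theta_i(\cdot\mid\delta_i(l-1),o(l-1))$, drawn independently across players, where $o(l)$ is the outcome on day $l$ and $\boldsymbol\delta(0),o(0)$ are public;
4. valuations $v_i(\delta_i(l),o(l-1),o(l))$ and a planner's cost $c(o(l-1),o(l))$.

To obtain the games of [1] with finite outcome sets, let $o(l)$ consist of the recourse action for day $l$ and the first-stage decision for day $l+1$, and let the types be IID. Daily forecasts are modeled by including tomorrow's forecast in today's type.

### A. Finite-state mechanisms

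The players bid their supertypes once, and then bid their types simultaneously on each day. A *finite-state mechanism* has a finite state space $\mathcal Z$. Each state $z$ records a bid vector $\mathbf d(z)$ and an outcome $o(z)$, and $z(0)$ records $\boldsymbol\delta(0)$ and $o(0)$.

On receiving bids $\mathbf d$ in state $z$, the mechanism moves to a state $z'\sim g(\cdot\mid z,\mathbf d)$ that records $\mathbf d$. It implements $o(z')$ and charges player $i$ the amount $p_i(z,z')$. Both $g$ and $p_i$ may depend on the supertype bids $\widehat{\boldsymbol\theta}$.

### B. Strategies

The *record* $R(l)=(\widehat{\boldsymbol\delta}^l,z^l)$ lists the bids and states through day $l$. A *bidding policy* of player $i$ is a family of kernels
$$\mu\big(\widehat\delta_i(l)\mid\widehat{\boldsymbol\theta},\delta_i^l,R(l-1)\big).$$
The players randomize independently. Their policies may use past bids as well as past outcomes. A *strategy* assigns to each supertype a supertype bid, a bidding policy, and any further message that the mechanism requests.

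**Definition 1.** A strategy is *truthful* if it bids the true supertype, and bids the true type outside a fixed set of *exceptional days* that contains at most $\sqrt L$ of the first $L$ days, for every $L$. It is *honest* if there are no exceptional days.

This is narrower than the definition in [1], which allows any exceptional set of density zero.

### C. Utilities and equilibria

Let $w_i(l)$ be player $i$'s valuation minus its payments on day $l$. Its utility is
$$u_i=\liminf_{L\to\infty}\frac1L\sum_{l=1}^Lw_i(l).$$
Long-term welfare is defined in the same way from $\sum_iv_i-c$. All plays are realized on one probability space; the coupling will not matter.

**Definition 2.** A strategy $S_i$ is *dominant against* a set of opposing profiles if $u_i(S_i,\mathbf S_{-i})\ge u_i(S_i',\mathbf S_{-i})$ almost surely for every $\mathbf S_{-i}$ in the set, every $S_i'$ and every $\boldsymbol\theta$. It is *non-bankrupting* if $u_i(S_i,\mathbf S_{-i})>-\infty$ almost surely for every $\mathbf S_{-i}$ and $\boldsymbol\theta$. A profile is a *DNBE* [1] if each of its strategies is non-bankrupting and is dominant against all non-bankrupting opponents.

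### D. Mechanism design problem

**Definition 3.** A finite-state mechanism is *Nash incentive compatible*, with values $U_i(\boldsymbol\theta)$, if the following holds for all $i$ and $\boldsymbol\theta$. Start from any $z(0)$ and $\delta_i(0)$, with $\boldsymbol\delta_{-i}(0)=\mathbf d_{-i}(z(0))$, and let the other players be honest. Then $\frac1L\mathbb E\sum_{l\le L}w_i(l)$ has limit superior at most $U_i(\boldsymbol\theta)$ under every strategy of player $i$, and converges to $U_i(\boldsymbol\theta)$ under the honest one.

Fix such a *base mechanism*. It need not be efficient. The problem is to make truth-telling dominant against a large set of opponents while preserving the values $U_i$.

## III. Incentive-Compatible Mechanisms for Stochastic Dynamic Games

### A. Tests

If player $j$ is honest, its next bid in state $z$ has distribution
$$P_j(\cdot\mid z):=\widehat\theta_j(\cdot\mid d_j(z),o(z)).$$
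Before each day, the planner declares each player *active* or *replaced*. It then runs the base mechanism on *effective bids* $\mathbf e(l)$. For an active player, $e_j(l)=\widehat\delta_j(l)$. For a replaced player, $e_j(l)$ is a fresh draw from $P_j(\cdot\mid z(l-1))$. A replaced player still experiences the outcome and makes the base payment. Put $e_j(0)=\delta_j(0)$.

For $A\subseteq\Delta_j$, define
$$\xi_j(l,A):=\mathbb 1\{e_j(l)\in A\}-P_j(A\mid z(l-1)).$$
A *test* of player $j$ is a rule that selects a set $A(l)\subseteq\Delta_j$ as a function of $\widehat{\boldsymbol\theta}$ and $R(l-1)$. Its *score* over a set of days is the sum of $\xi_j(l,A(l))$ over those days. A high score means that the test predicts the player's bids better than its declared supertype does.

### B. The sealed-test mechanism

Nobody is replaced in this mechanism. Each player submits a sealed test of each other player. Player $j$ pays a fine of $l^2$ on day $l$ if some test of it has score at least $l^{2/3}$ over days $1,\dots,l$. Neither tests nor fines enter the record, so bidding policies do not depend on them.

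A truthful player may submit any test, including the one that always selects the empty set. A test can also be delivered one set per day, so the planner only has to maintain $n(n-1)$ running sums.

### C. The universal-test mechanism

This mechanism has no fines or additional messages. Fix a countable family $\mathcal C=\{\mu^1,\mu^2,\dots\}$ of bidding policies for each player. The main example is the family of *computable* policies. These are implemented by finite probabilistic programs that can read the arguments of the policy, with no bound on time or memory.

Lemma 2 below associates a test $A^{\vartheta,\mu}$ with each kernel $\vartheta$ and policy $\mu$. Let *epoch* $m\ge0$ consist of the days $2^m\le l<2^{m+1}$. For each player, take a finite grid $\Gamma_m$ of kernels that approximates every kernel within $8^{-m}$ in total variation in each row. We may take $\ln|\Gamma_m|=O(m+1)$.

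Every player starts each epoch active. It is replaced for the rest of the epoch once, for some $k\ge1$ and $\vartheta\in\Gamma_m$, the score of $A^{\vartheta,\mu^k}$ within the epoch reaches
$$r(m,k):=4\cdot2^{m/2}+\sqrt{2^{m+1}\ln\big(k^24^m|\Gamma_m|\big)}.\tag{1}$$
This rule is well defined for every countable $\mathcal C$. We do not claim that it is computable when $\mathcal C$ contains all programs.

The following theorems give the guarantees of the two mechanisms, for any Nash incentive compatible base mechanism.

**Theorem 1.** *Consider the sealed-test mechanism, in which bids do not depend on tests or fines.*

1. *Every truthful profile is a DNBE. Against non-bankrupting opponents, a truthful player $i$ obtains $U_i(\theta_i,\widehat{\boldsymbol\theta}_{-i})$ almost surely.*
2. *Whatever the others do, a truthful player is almost surely fined only finitely often.*

**Theorem 2.** *Consider the universal-test mechanism for a countable family $\mathcal C$.*

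1. *Every truthful strategy is dominant against all opponents whose bidding policies lie in $\mathcal C$, and obtains $U_i(\theta_i,\widehat{\boldsymbol\theta}_{-i})$ against them almost surely.*
2. *If these policies have indices at most $k$, the expected total gain from any deviation over the first $L$ days is at most $C\sqrt{L\ln(2kL)}$. The constant $C$ depends only on the game, the base mechanism, the supertypes and the supertype bids.*
3. *Whatever the others do, a truthful player is almost surely replaced on only finitely many days. Under a truthful profile, each player $i$ obtains $U_i(\boldsymbol\theta)$ almost surely.*

*Proof of Theorems 1 and 2.* Fix $\boldsymbol\theta$, a strategy profile and a player $i$. Write $U=U_i(\theta_i,\widehat{\boldsymbol\theta}_{-i})$. For $j\ne i$ and $\omega=(z,t,\mathbf d)\in\mathcal Z\times\Delta_i\times\prod_{j'}\Delta_{j'}$, define
$$\chi_{j,\omega}(l):=\mathbb 1\{z(l-1)=z,\ \delta_i(l)=t,\ \mathbf e_{-j}(l)=\mathbf d_{-j}\},$$
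$$H_{j,\omega}(L):=\sum_{l\le L}\chi_{j,\omega}(l)\,\xi_j(l,\{d_j\}).$$
These sums resemble the independence statistics of [1]. However, they involve the true type of player $i$, so the planner cannot compute them. The first lemma shows that they account for any long-run gain from lying.

**Lemma 1.** *Disregard fines. There are constants $C_0,\lambda_{j,\omega}$ and a mean-zero martingale $M$ with increments bounded by $C_0$ such that*
$$\sum_{l\le L}w_i(l)\le LU+C_0+M(L)+\sum_{j\ne i,\ \omega}\lambda_{j,\omega}H_{j,\omega}(L).\tag{2}$$
*If $\widehat\theta_i=\theta_i$, then for similar $M'$ and $\lambda'$,*
$$\sum_{l\le L}w_i(l)\ge LU-C_0(1+N(L))+M'(L)+\sum_{j\ne i,\ \omega}\lambda'_{j,\omega}H_{j,\omega}(L),\tag{3}$$
*where $N(L)$ counts the days $l\le L$ with $e_i(l)\ne\delta_i(l)$. The constants do not depend on the bidding policies or on the replacement rule.*

*Proof.* Consider the Markov decision problem that player $i$ faces in the base mechanism, after bidding $\widehat\theta_i$, if the others are honest with supertypes $\widehat{\boldsymbol\theta}_{-i}$. Its state is the pair $(t,z)$ of yesterday's type and mechanism state. An action is a map from today's type to today's bid.

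Every invariant state-action distribution arises from a stationary policy and some initial distribution. By Definition 3, its mean reward is at most $U$. Now take the dual of the linear program that maximizes mean reward over these distributions [11]. It provides a function $\phi$ such that
$$\sum_{t'}\theta_i(t'\mid t,o(z))\max_{d_i}\bar Q(z,t',d_i)\le U+\phi(t,z)\quad\text{for all }(t,z).\tag{4}$$
Here
$$Q(z,t',\mathbf d):=\sum_{z'}g(z'\mid z,\mathbf d)\big[v_i(t',o(z),o(z'))-p_i(z,z')+\phi(t',z')\big],$$
and $\bar Q$ is the average of $Q$ over independent $d_j\sim P_j(\cdot\mid z)$, $j\ne i$.

Return to the actual play. Write $\phi_l=\phi(\delta_i(l),z(l))$, $Q_l=Q(z(l-1),\delta_i(l),\mathbf e(l))$ and $\bar Q_l=\bar Q(z(l-1),\delta_i(l),e_i(l))$. Then
$$w_i(l)+\phi_l=[w_i(l)+\phi_l-Q_l]+[Q_l-\bar Q_l]+\bar Q_l.\tag{5}$$
The first bracket is a bounded martingale difference. By (4), the last term is at most $U+\phi_{l-1}$ plus a bounded martingale difference.

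For the second bracket, let $Q^{(j)}$ be $Q$ averaged over the bids of the players $j'<j$, $j'\ne i$. Averaging one bid at a time gives
$$Q(z,t,\mathbf e)-\bar Q(z,t,e_i)=\sum_{j\ne i}\sum_{d_j}Q^{(j)}(z,t,d_j,\mathbf e_{-j})\big[\mathbb 1\{e_j=d_j\}-P_j(d_j\mid z)\big].$$
Summing (5) over $l$ yields (2), with $\lambda_{j,\omega}=Q^{(j)}(\omega)$.

For (3), allow only the honest action. Every invariant distribution then has mean reward exactly $U$. Duality for the negated rewards gives $\phi',Q',\bar Q'$ satisfying the reverse of (4), with $\bar Q'(z,t',t')$ in place of the maximum. The same decomposition applies, with a bounded error on each day counted by $N(L)$. ∎

The second lemma bounds these unobservable sums by the score of a single test.

**Lemma 2.** *For every kernel $\vartheta$ and policy $\mu$ of player $j$, there is a test $A^{\vartheta,\mu}$ with the following property. Suppose that $j$'s types follow $\vartheta$ and that it uses $\mu$, with any supertype bid. Let $F(L)$ be the score of the test over the days $l\le L$ on which $j$ is active. Then, whatever the others do, $H_{j,\omega}-F$ and $-H_{j,\omega}-F$ are supermartingales with increments bounded by $2$.*

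*Proof.* Let $\mathcal G_l$ be generated by $R(l-1)$, the replacement decisions through day $l$, and the types, bids and effective bids of the players other than $j$ through day $l$. The joint probability of these variables and $(\delta_j^l,\widehat\delta_j(l))$ equals
$$\prod_{l'\le l}\vartheta\big(\delta_j(l')\mid\delta_j(l'-1),o(l'-1)\big)\,\mu\big(\widehat\delta_j(l')\mid\widehat{\boldsymbol\theta},\delta_j^{l'},R(l'-1)\big)\tag{6}$$
times a factor that involves neither $\delta_j^l$ nor $\widehat\delta_j(l)$.

Hence the conditional law $q_l$ of $\widehat\delta_j(l)$ given $\mathcal G_l$ is obtained by summing (6) over $\delta_j^l$ and normalizing. It depends only on $\vartheta,\mu,\widehat{\boldsymbol\theta}$ and $R(l-1)$. Define it arbitrarily where the normalizer vanishes, and set
$$A^{\vartheta,\mu}(l):=\{d:q_l(d)>P_j(d\mid z(l-1))\}.$$

On an active day, the conditional mean of the increment of $F$ is the total variation distance between $q_l$ and $P_j(\cdot\mid z(l-1))$. Since $\chi_{j,\omega}(l)$ is $\mathcal G_l$-measurable, the conditional mean of the increment of $H_{j,\omega}$ is
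$$\chi_{j,\omega}(l)\big[q_l(d_j)-P_j(d_j\mid z(l-1))\big].$$
Its absolute value is at most that distance. On a replaced day, both conditional means vanish. Finally, both increments are $\mathcal G_{l+1}$-measurable and lie in $[-1,1]$. ∎

We need one more observation. Call day $l$ *regular* for a truthful player $j$ if $j$ is replaced on that day, or if $l$ is not exceptional and $e_j(l-1)=\delta_j(l-1)$. On a regular day, $e_j(l)$ has law $P_j(\cdot\mid z(l-1))$ given the entire past and the other players' current types and effective bids. The increments of $H_{j,\omega}$ and of the score of any test of $j$ are then martingale differences.

*Sealed tests.* A truthful player has at most $2\sqrt l$ irregular days among the first $l$. By Azuma's inequality and the Borel–Cantelli lemma, any test of it almost surely reaches $l^{2/3}$ only finitely often. This proves the second statement of Theorem 1. The base payments are bounded, so truthful strategies are non-bankrupting.

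Next, let an opponent $j$ use a non-bankrupting strategy with bidding policy $\mu_j$. Modify player $i$'s strategy only by changing its test of $j$ to $A^{\theta_j,\mu_j}$. Player $j$ must remain solvent against this strategy too. Infinitely many fines would give it utility $-\infty$, since a fine on day $L$ adds $L$ to its average payment. Therefore $F(L)<L^{2/3}$ for all large $L$, almost surely.

The modification does not change the law of the types and the record. The same bound on $F$ thus holds in the original play, *whether or not anyone submits this test*. Lemma 2, Azuma's inequality and the Borel–Cantelli lemma now give $H_{j,\omega}(L)=o(L)$ almost surely.

Suppose that all opponents are non-bankrupting. Fines only lower utility, so (2) gives $u_i\le U$ almost surely under every strategy of player $i$. If $i$ is truthful, it has $N(L)\le\sqrt L$ and finitely many fines, so (3) gives $u_i\ge U$. This proves Theorem 1.

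*Universal tests.* In epoch $m$, a truthful player has at most $1+2\sqrt{2^{m+1}}\le4\cdot2^{m/2}$ irregular days. By (1) and Azuma's inequality, the test indexed by $(\vartheta,k)$ reaches its threshold with probability at most $1/(k^24^m|\Gamma_m|)$. The player is therefore replaced in epoch $m$ with probability at most $2\cdot4^{-m}$.

It follows that a truthful player is almost surely replaced on only finitely many days, and that $\mathbb EN(L)\le\sqrt L+4$. If all players are truthful, each $H_{j,\omega}$ is a martingale plus $O(\sqrt L)$. Lemma 1 then gives the third statement of Theorem 2.

Now let opponent $j$ use $\mu^k$. Fix $m$, and choose $\vartheta\in\Gamma_m$ within $8^{-m}$ of $\theta_j$. Suppose for a moment that $j$'s types follow $\vartheta$, with all policies and supertype bids held fixed. The replacement rule keeps the increase of $F$ within the epoch at most $r(m,k)+1$. By Lemma 2 and Azuma's inequality,
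$$|H_{j,\omega}(l)-H_{j,\omega}(2^m-1)|\le r(m,k)+1+\sqrt{8\cdot2^m\ln4^m}\tag{7}$$
throughout the epoch, except with probability $2\cdot4^{-m}$.

Changing $\vartheta$ back to $\theta_j$ changes the law of the play through this epoch by at most $2^{m+1}8^{-m}$ in total variation. So (7) fails in the actual play with probability at most $4\cdot4^{-m}$. Its left side never exceeds $2^m$. Summing over epochs gives
$$H_{j,\omega}(L)=o(L)\ \text{almost surely},\qquad\mathbb E|H_{j,\omega}(L)|=O\big(\sqrt{L\ln(2kL)}\big).$$
These bounds hold for every strategy of player $i$. Applying (2) to the deviation and (3) to the truthful strategy proves the first two statements of Theorem 2. ∎

**Remark.** Fines can be made public if a small risk $\alpha>0$ of bankruptcy is tolerated. Raise the threshold to $l^{2/3}+K$, and levy the fine on every day after it is first reached. For large $K$, Azuma's inequality bounds a truthful player's risk by $\alpha$.

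Suppose that each opponent's strategy also has risk at most $\alpha$ against all profiles. The original and modified plays in the proof agree until $j$ is fined in one of them. Hence $F$ reaches the threshold in the original play with probability at most $2\alpha$. The conclusions $u_i\le U$, and $u_i=U$ under truth-telling, then each hold with probability at least $1-2n\alpha$.

### D. Efficiency and individual rationality

Let $W^*(\boldsymbol\theta)$ be the optimal expected long-term welfare, and let $W^*(\boldsymbol\theta_{-i})$ be its counterpart without player $i$.

**Corollary 1.** *Suppose that $W^*(\boldsymbol\theta)$ is independent of the initial types and outcome for every $\boldsymbol\theta$. Then there is a base mechanism for which both constructions also have the following properties.*

1. *Every truthful profile almost surely attains welfare $W^*(\boldsymbol\theta)$.*
2. *If $W^*(\boldsymbol\theta)\ge W^*(\boldsymbol\theta_{-i})$ for all $i$ and $\boldsymbol\theta$, a truthful player almost surely obtains nonnegative utility against arbitrary opponents.*

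The hypothesis holds, for example, if all transition probabilities are positive. It also holds if the type vector is an uncontrolled Markov chain with one recurrent class [11], which includes the IID case.

*Proof.* Apply an optimal stationary policy for $\widehat{\boldsymbol\theta}$ to the bids, and charge the Groves payment
$$p_i(z,z')=W^*(\widehat{\boldsymbol\theta}_{-i})-\sum_{j\ne i}v_j(d_j(z'),o(z),o(z'))+c(o(z),o(z')).\tag{8}$$
Against honest opponents, $w_i(l)$ equals the day's welfare minus $W^*(\boldsymbol\theta_{-i})$. Any strategy of player $i$ merely induces some policy in the planner's decision problem. Definition 3 therefore holds with $U_i(\boldsymbol\theta)=W^*(\boldsymbol\theta)-W^*(\boldsymbol\theta_{-i})$. Under a truthful profile, the identity for $w_i(l)$ holds on all but $o(L)$ days, which gives the first statement.

For the second, we add a compensation of the kind used in [8], [9]. Compute $Q'$ from Lemma 1 with $\widehat\theta_i$ in place of $\theta_i$, and add $Q'(z,e_i,\mathbf e)-\bar Q'(z,e_i,e_i)$ to (8). Against honest opponents this term has conditional mean zero for every bid of player $i$. Thus Definition 3 still holds with the same values, and the outcomes are unchanged.

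For a truthful player, the added term cancels the second bracket in the primed version of (5) whenever $e_i(l)=\delta_i(l)$. Hence (3) holds without its last sum. Since $N(L)=o(L)$ and fines are finitely many almost surely, $u_i\ge U_i(\theta_i,\widehat{\boldsymbol\theta}_{-i})\ge0$ whatever the others do. ∎

## IV. Limits of Dominant Strategy Implementation

Consider the following two-player game, which we call the *forecast game*. Let $x_2,x_3,\dots$ and $y_1,y_2,\dots$ be independent fair bits, and let $x_1=0$. On day $l$, player 1 has type $(x_l,x_{l+1})$, so it learns its preference one day ahead. Player 2 has type $y_l$. The transition laws are public.

The outcome $o(l)=(b_l,a_{l+1})$ consists of a real-time decision $b_l\in\{0,1\}$ and a day-ahead decision $a_{l+1}\in\{0,1\}$, with $a_1=0$. There is no cost, and the valuations on day $l$ are
$$v_1=\mathbb 1\{a_l=x_l\}+3\cdot\mathbb 1\{b_l=x_l\},\qquad v_2=4\cdot\mathbb 1\{b_l=y_l\}.$$
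The efficient decision is $(a_l,b_l)=(x_l,y_l)$, which gives $W^*=13/2$. Any other decision loses at least one unit of welfare on that day.

**Theorem 3.** *Consider any mechanism for the forecast game in which player 2 observes the outcomes. Its messages, randomization and payments may be arbitrary. Let $(S_1,S_2)$ be a profile under which, almost surely, $u_1$ is finite and long-term welfare exceeds $19/3$.*

1. *The profile is not a dominant strategy equilibrium.*
2. *If player 2 also observes its own payments, the profile is not a DNBE.*

*Proof.* For a bit sequence $\rho$, put
$$\tilde x_l=x_l\oplus\rho_l,\qquad\tilde y_l=a_l\oplus\rho_l\qquad(l\ge2),$$
and let $\tilde x_1=x_1$, $\tilde y_1=y_1$. Let $S_1^\rho$ and $S_2^\rho$ run $S_1$ and $S_2$ on these fictitious bits instead of the true ones.

Draw $\rho$ as a sequence of independent fair bits. The bits $\tilde x_l,\rho_l$, $l\ge2$, are then independent and fair. Under $(S_1^\rho,S_2^\rho)$, the play before day $l$ depends on them only through $\tilde x^l$ and $\rho^{l-1}$. So the new inputs $(\tilde x_{l+1},\tilde y_l)$ are fair, mutually independent, and independent of the earlier play. The same holds for the inputs $(x_{l+1},\tilde y_l)$ under $(S_1,S_2^\rho)$. In both cases, the inputs, messages, outcomes and payments have exactly their joint law under $(S_1,S_2)$.

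Under $(S_1^\rho,S_2^\rho)$, let $\tilde v_1$ be player 1's valuation computed with $\tilde x_l$ in place of $x_l$. For $l\ge2$,
$$v_1-\tilde v_1\ge2\cdot\mathbb 1\{\tilde x_l\ne\tilde y_l\}-6\cdot\mathbb 1\{(a_l,b_l)\ne(\tilde x_l,\tilde y_l)\}.\tag{9}$$
To see this, suppose that $(a_l,b_l)=(\tilde x_l,\tilde y_l)$. Then $b_l=\tilde x_l\oplus\rho_l=x_l$. Hence $v_1=3+\mathbb 1\{\tilde x_l=\tilde y_l\}$ and $\tilde v_1=1+3\cdot\mathbb 1\{\tilde x_l=\tilde y_l\}$, which gives equality. On any other day, the left side is at least $-4$ and the right side is at most $-4$.

The first indicator in (9) has long-term frequency $1/2$. By the welfare assumption and the equality of laws, the second has upper frequency less than $1/6$. So $u_1(S_1^\rho,S_2^\rho)$ almost surely exceeds the finite utility computed from $\tilde v_1$. The latter has the same law as $u_1(S_1,S_2^\rho)$. Consequently,
$$\mathbb E\arctan u_1(S_1^\rho,S_2^\rho)>\mathbb E\arctan u_1(S_1,S_2^\rho).\tag{10}$$
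By Fubini's theorem, (10) holds for some fixed $\rho$. This proves the first statement.

For the second, we may assume that $S_2$ is non-bankrupting. Let $\tau$ be the first day $l$ on which player 2's cumulative payment exceeds $Kl$. Modify $S_2^\rho$ so that it feeds the true bits $y_l$ to $S_2$ after day $\tau$.

Under $(S_1,S_2)$, player 2's average payments are almost surely bounded above. Hence, for random $\rho$, the probability that $\tau<\infty$ tends to zero as $K\to\infty$ in both plays of (10). It follows that (10) holds for the modified strategy, for some $K$ and some fixed $\rho$.

It remains to show that this strategy is non-bankrupting. Fix any strategy $S_1'$ of player 1. If $\tau=\infty$, then $u_2\ge-K$. For finite $l$, consider the play of $(S_1',S_2)$ conditioned on
$$y_{l'}=a_{l'}\oplus\rho_{l'}\quad\text{for }2\le l'\le l.$$
Each equality has probability $1/2$ given the past. So the event has positive probability, and the conditioned play has the same law as the play in which player 2 uses fictitious bits through day $l$ and true bits afterwards. Bankruptcy depends only on payments and has probability zero under $(S_1',S_2)$. It therefore has probability zero on $\{\tau=l\}$ under the modified strategy. Summing over $l$ completes the proof. ∎

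In particular, no payment rule that depends only on public bids extends the theorem of [1] to all two-stage games with fresh private forecasts, since player 2 could then compute its own payments.

## V. Polynomial-Time Mechanisms

The attack in Section IV uses an infinite shared secret, which a finite program cannot contain. Against a computationally limited planner, however, the players might generate a secret through their public bids. We now show that this possibility decides whether Theorem 2 has a polynomial-time counterpart.

### A. The computational model

In this section the sets $\Theta_i$ are finite, all numerical data are rational, and bids are public. The game lasts $L$ days, and every machine receives $L$ in unary. Machines may toss coins of rational bias. A truthful strategy may have any fixed set of at most $\sqrt L$ exceptional days.

Let $\mathcal P_\gamma$ be the class of policies implemented by a probabilistic machine, the same for all $L$, in at most $L^\gamma$ steps. A mechanism is *polynomial-time* if the planner runs in probabilistic polynomial time (PPT) and its payments are bounded by a polynomial in $L$.

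**Definition 4.** Restrict all policies to $\mathcal P_\gamma$. A mechanism is *$(\gamma,\varepsilon)$-dominant* if, for every $\boldsymbol\theta$, truthful strategy, deviation and opposing profile, the deviation raises expected average utility by at most $\varepsilon$ for all large $L$. It is *$(\gamma,\varepsilon)$-efficient* if, for every $\boldsymbol\theta$, every truthful profile has expected average welfare at least $W^*(\boldsymbol\theta)-\varepsilon$ for all large $L$.

In a *bit-agreement protocol*, two PPT machines, Alice and Bob, receive a security parameter $\kappa$ in unary. They use independent coins, exchange public messages, and each output a bit. We use two hypotheses.

- *Key agreement exists:* in some protocol the outputs agree except with negligible probability, and every PPT eavesdropper has negligible advantage in guessing Bob's bit from the transcript.
- *Key agreement is breakable:* for every protocol whose outputs agree with probability at least $0.9$ for all $\kappa$, some PPT eavesdropper guesses Bob's bit with probability at least $0.6$ for all large $\kappa$.

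Protocols that are secure with such constants can be amplified [12]. The hypotheses are therefore complementary, apart from the usual gap between security for all large $\kappa$ and for infinitely many $\kappa$.

### B. The dichotomy

**Theorem 4.** *In the above model, the following hold.*

1. *Suppose that key agreement is breakable. For every Nash incentive compatible base mechanism, every $\gamma$ and every $\varepsilon>0$, there is a polynomial-time replacement rule that makes the mechanism $(\gamma,\varepsilon)$-dominant. A truthful player is replaced with probability $o(1)$. For the base mechanism (8), under the hypothesis of Corollary 1, the result is also $(\gamma,\varepsilon)$-efficient.*
2. *Suppose that key agreement exists. Then there is a $\gamma$ such that, for $\varepsilon<1/7$, no polynomial-time mechanism for the forecast game is both $(\gamma,\varepsilon)$-dominant and $(\gamma,\varepsilon)$-efficient.*

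The degree of the polynomial in the first statement depends on the game, the base mechanism, $\gamma$ and $\varepsilon$. The second statement uses the tolerance for exceptional days.

*Proof.* We first establish a computational substitute for Lemma 2.

**Lemma 3.** *Suppose that key agreement is breakable. For each rational $\beta\in(0,1)$ there is an $\eta>0$ with the following property. Take any PPT two-party protocol with common input $(L,\iota)$, $1\le\iota\le L$, and private rational outputs $X,Y\in[-1,1]$. There is a PPT predictor that maps $(L,\iota)$ and the transcript to $D\in\{-1,0,1\}$ such that, for all large $L$ and all $\iota\le L$,*
$$\mathbb E[XY]\ge\beta\quad\Longrightarrow\quad\mathbb E[DY]\ge\eta.$$

*Proof.* By independent unbiased rounding, we may assume that $X,Y\in\{-1,1\}$. Put $h=\lceil32/\beta^2\rceil$. We construct a bit-agreement protocol whose security parameter encodes the input as $\kappa=L^2+\iota$.

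Bob outputs a uniform sign $\sigma$. He privately simulates the given protocol to estimate $\mathbb E[XY]$ within $\beta/4$, with confidence $0.99$. If $\kappa$ encodes no input, or the estimate is below $3\beta/4$, he announces $\sigma$ and Alice outputs it. Otherwise the parties run $h$ independent copies of the protocol. Bob announces $\sigma Y_1,\dots,\sigma Y_h$, and Alice outputs the sign of $\sum_sX_s\sigma Y_s$.

If $\mathbb E[XY]<\beta/2$, Bob announces $\sigma$ with probability at least $0.99$. Otherwise, Hoeffding's inequality bounds Alice's error probability by $e^{-h\beta^2/8}<0.02$. So the outputs agree with probability at least $0.9$ for all $\kappa$, and some eavesdropper $\mathsf E$ guesses $\sigma$ with probability at least $0.6$ for all large $\kappa$.

Suppose that $\mathbb E[XY]\ge\beta$. Bob then announces $\sigma$ with probability at most $0.01$, so $\mathbb E[\sigma\mathsf E]\ge0.18$ in the other branch. Let $E_s$ be the mean output of $\mathsf E$ in that branch when the announced signs are $Y_1,\dots,Y_s,-Y_{s+1},\dots,-Y_h$. Then $(E_h-E_0)/2\ge0.18$.

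The predictor chooses $s\in\{1,\dots,h\}$ uniformly and uses its given transcript as copy $s$. It simulates the other copies, with signs as in $E_s$. It runs $\mathsf E$ with the $s$th sign set to $+1$ and then to $-1$, and outputs half the difference. Given $s$, the mean of $DY$ is $(E_s-E_{s-1})/2$. The lemma follows with $\eta=0.18/h$. ∎

*Construction of the replacement rule.* A predictor may take much longer to run than the protocol it attacks, and here that protocol includes the planner. To avoid a circular definition, we delay the consequences of each test.

Fix a small $\beta$, its $\eta$, an integer $J>3/\eta$, and a large integer $B$. Divide the horizon into $B$ consecutive blocks whose lengths differ by at most one. Tests may now use the planner's coins and earlier computations. If a test of player $j$ reaches score $\eta|I|/2$ within block $I$, then $j$ is replaced in all *later* blocks. Thus the tests of a block do not affect the play in that block.

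Let an integer $\iota$ encode $\boldsymbol\theta$, $\widehat{\boldsymbol\theta}$, $n$ machines clocked at $L^\gamma$ steps, players $i\ne j$, a triple $\omega=(z,t,\mathbf d)$, and a sign $\pm$. For each valid code $\iota\le L$, the planner runs $J$ tests of player $j$ in each block. We define them by induction, first on the block $I$ and then on $s=1,\dots,J$.

Let $\tau_s$ be the first day on which one of the first $s$ tests for $\iota$ reaches its threshold in $I$. If there is none, let it be the last day of $I$. In particular, $\tau_0$ is the last day.

To define test $s$, consider the following protocol on input $(L,\iota)$.

1. Alice announces a uniformly random day $l\in I$.
2. The parties simulate the game described by $\iota$ through day $l-1$, exchanging the record. Bob simulates player $j$. Alice simulates the other players and the planner, including the tests already defined.
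3. Alice announces whether $j$ is replaced on day $l$, and whether $l\le\tau_{s-1}$.
4. Each privately generates the day-$l$ types and effective bids of the players it simulates. They output
$$X=\pm\chi_{j,\omega}(l),\qquad Y=\mathbb 1\{l\le\tau_{s-1}\}\,\xi_j(l,\{d_j\}).$$

Let $D$ be the predictor that Lemma 3 provides for this protocol. In the real game, the planner knows the corresponding transcript before day $l$. Test $s$ selects $\{d_j\}$, $\emptyset$ or $\Delta_j\setminus\{d_j\}$ according as $D$ is $1$, $0$ or $-1$. Its score increment is then $D\,\xi_j(l,\{d_j\})$.

One predictor serves all $\iota$, and the lemma is applied only $BJ$ times. The planner therefore runs in polynomial time.

*Analysis.* Fix the actual supertypes and strategies, together with $i,j,\omega$ and a sign. For large $L$, their code satisfies $\iota\le L$. Fix a block $I$.

Suppose that $\mathbb E[XY]\ge\beta$ in the protocol defining test $s$. By Lemma 3, the expected score of that test through day $\tau_{s-1}$ is at least $\eta|I|$. By the definition of $\tau_s$, this score never exceeds
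$$\eta|I|/2+1+(\tau_{s-1}-\tau_s).$$
Hence $\mathbb E[\tau_{s-1}-\tau_s]\ge\eta|I|/3$ for large $L$. This cannot hold for all $s\le J$, since the differences sum to at most $|I|$. So for some $s$,
$$\pm\,\mathbb E\sum_{l\in I,\ l\le\tau_{s-1}}\chi_{j,\omega}(l)\,\xi_j(l,\{d_j\})<\beta|I|.$$

Consider the remaining days of the block. If $j$ is already replaced, they contribute mean zero. If $j$ is active, there are remaining days only when a test of $j$ has reached its threshold. This happens to an active player in at most one block. Summing over the blocks and using both signs gives
$$|\mathbb EH_{j,\omega}(L)|\le\beta L+\lceil L/B\rceil.\tag{11}$$

A truthful player has at most $2\sqrt L$ irregular days and faces at most $BJL$ tests, each with a threshold linear in $L$. By Azuma's inequality, it is replaced with probability $o(1)$, and so $\mathbb EN(L)=o(L)$.

The constants in Lemma 1 are uniformly bounded because the supertype spaces are finite. Choose $\beta$ and $1/B$ small enough, and take expectations in (2) and (3) using (11). For large $L$, every strategy earns at most $U+\varepsilon/2$ per day in expectation, and every truthful strategy earns at least $U-\varepsilon/2$. This proves dominance. Under (8) and a truthful profile, expected average welfare equals player $i$'s expected average utility plus $W^*(\boldsymbol\theta_{-i})+o(1)$. This proves efficiency.

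*The converse.* Key agreement implies one-way functions [13], which imply pseudorandom generators of any polynomial stretch [14]. Repeat a bit-agreement protocol, with $\kappa$ a small power of $L$, to agree on a seed, and then stretch the seed. This gives a protocol that exchanges at most $L_0=\lfloor\sqrt L\rfloor$ bits. Except with negligible probability, both parties obtain the same string $\rho$ of length $L+1$. Given the transcript, $\rho$ is computationally indistinguishable from uniform.

Let $T_1,T_2$ run this protocol through their bids on the first $L_0$ days, ignoring their types, and bid their true types afterwards. These strategies are truthful. Let $S_1,S_2$ run the same protocol and afterwards bid the fictitious types of Section IV. All four policies lie in some $\mathcal P_\gamma$ that does not depend on the mechanism.

Replace $\rho$ by an independent uniform string given to both players. This changes expected utilities only negligibly. Indeed, utilities are polynomially bounded, and the game can be simulated in polynomial time from the transcript and $\rho$.

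With a uniform string, the argument of Theorem 3 shows that bids, outcomes and payments have the same law under $(T_1,T_2)$, $(T_1,S_2)$ and $(S_1,S_2)$. If the mechanism is $(\gamma,\varepsilon)$-efficient, the expected number of inefficient days under $(T_1,T_2)$ is at most $\varepsilon L$. By (9), switching from $T_1$ to $S_1$ against $S_2$ raises player 1's expected average utility by at least $1-6\varepsilon-o(1)$. For $\varepsilon<1/7$ and large $L$, this exceeds $\varepsilon$. ∎

## VI. Application to Demand Response Markets

In the demand response market of [1], a provider's cost of curtailment is drawn afresh each day from a fixed distribution. Suppose instead that its type consists of a cost parameter, a backlog of deferred consumption, and a forecast for the next day, each on a finite grid. Curtailment affects the backlog through a transition law known only to the provider. The operator chooses curtailments and day-ahead reserves from finite sets.

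If the providers evolve independently and the optimal long-term cost does not depend on the initial condition, Corollary 1 applies. The operator can attain that cost with truth-telling as a DNBE, provided that tests and fines are confidential. Alternatively, given enough computation, it can make truth-telling dominant against all bidding programs that communicate only through the market.

The base mechanism can also serve other goals. With publicly known IID type distributions, daily repetition of any static Bayesian incentive compatible mechanism satisfies Definition 3. The universal-test mechanism changes only the bids fed to it. Starting from the expected externality mechanism [16], one thus obtains long-term efficiency, exact budget balance on every day, and dominance against computable opponents.

## VII. Related Work

The one-shot two-stage setting is due to [2]. Reference [1] introduces its repeated version, DNBE, and the combination of statistical tests with superlinear fines on which Theorem 1 builds. References [3], [4] implement efficient policies in general dynamic games under Nash-type notions, and [5] obtains dominance in a linear-quadratic-Gaussian setting. In static problems, the equivalence of Bayesian and dominant strategy implementation is tied to one-dimensional types [17], [18]. Our positive results need no such structure, but they use long horizons and restrict the opponents.

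Linking decisions through the frequencies of bids goes back at least to [6]. Reference [7] tests Markov bids and substitutes simulated bids for a player who fails, a device that we borrow. References [8]–[10] guarantee a truthful player its utility against arbitrary opponents, with [10] allowing private priors. These guarantees bound a truthful player's utility from below. Dominance also requires an upper bound on the utility of a liar whose opponents help it, which is what Lemmas 1 and 2 supply.

Testing forecasts against all computable selection rules appears in [19]. The factorization in Lemma 2 is the classical reason that public discussion cannot create an unconditionally secret key from independent randomness [20]. References [21], [22] use cryptography to correlate play in repeated games, [23] studies the hardness assumptions needed for cryptographic cheap talk, and [24] studies collusion through hidden messages in protocols.

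The closest cryptographic work is [15], which shows that an efficient two-party protocol either appears uncorrelated or yields key agreement, in each case infinitely often. Lemma 3 is an elementary statement in that spirit, and our successive addition of predictors resembles the improvement of forecasters there. To our knowledge, the reductions in Theorems 1 and 2, and the link between dominant strategy mechanism design and key agreement, have not appeared before.

## VIII. Conclusion

We have considered finite stochastic dynamic games with private values, independent types and long-term average utilities. Every finite-state Nash mechanism with values independent of the initial state can be strengthened to a DNBE using confidential tests and fines. It can also be made dominant against computable opponents without fines. A two-stage game with daily forecasts shows that efficient implementation is impossible against unrestricted opponents, and that DNBE fails when players see their own payments. With public bids and a tolerance for occasional false bids, the approximate polynomial-time problem is solvable if key agreement is breakable, and is not solvable in general if key agreement exists.

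## References

[1] B. Satchidanandan and M. A. Dahleh, "Incentive compatibility in two-stage repeated stochastic games," arXiv:2203.10206, 2022.

[2] S. Ieong, A. M.-C. So, and M. Sundararajan, "Stochastic mechanism design," *WINE*, 2007.

[3] D. Bergemann and J. Välimäki, "The dynamic pivot mechanism," *Econometrica*, 2010.

[4] S. Athey and I. Segal, "An efficient dynamic mechanism," *Econometrica*, 2013.

[5] K. Ma and P. R. Kumar, "Incentive compatibility in stochastic dynamic systems," *IEEE Transactions on Automatic Control*, 2021.

[6] M. O. Jackson and H. F. Sonnenschein, "Overcoming incentive constraints by linking decisions," *Econometrica*, 2007.

[7] J. F. Escobar and J. Toikka, "Efficiency in games with Markovian private information," *Econometrica*, 2013.

[8] E. Csóka, "A robust efficient dynamic mechanism," arXiv:2110.15219, 2021.

[9] E. Csóka, H. Liu, A. Rodivilov, and A. Teytelboym, "A collusion-proof efficient dynamic mechanism," working paper, 2024.

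[10] E. Csóka, "Prior-free collusion-proof dynamic mechanisms," arXiv:2511.15727, 2025.

[11] M. L. Puterman, *Markov Decision Processes*, Chapters 8–9. Wiley, 1994.

[12] T. Holenstein, "Key agreement from weak bit agreement," *STOC*, 2005.

[13] R. Impagliazzo and M. Luby, "One-way functions are essential for complexity based cryptography," *FOCS*, 1989.

[14] J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby, "A pseudorandom generator from any one-way function," *SIAM Journal on Computing*, 1999.

[15] I. Haitner, K. Nissim, E. Omri, R. Shaltiel, and J. Silbak, "Computational two-party correlation: A dichotomy for key-agreement protocols," *SIAM Journal on Computing*, 2020.

[16] C. d'Aspremont and L.-A. Gérard-Varet, "Incentives and incomplete information," *Journal of Public Economics*, 1979.

[17] A. Gershkov, J. K. Goeree, A. Kushnir, B. Moldovanu, and X. Shi, "On the equivalence of Bayesian and dominant strategy implementation," *Econometrica*, 2013.

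[18] M. Whitmeyer, "Wherefore BIC = DIC?" arXiv:2609.26223, 2026.

[19] A. P. Dawid, "Calibration-based empirical probability," *Annals of Statistics*, 1985.

[20] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Transactions on Information Theory*, 1993.

[21] O. Gossner, "Repeated games played by cryptographically sophisticated players," CORE Discussion Paper 1998035, 1998.

[22] J. Y. Halpern, R. Pass, and L. Seeman, "The truth behind the myth of the folk theorem," *Games and Economic Behavior*, 2019.

[23] P. Hubáček, J. B. Nielsen, and A. Rosen, "Limits on the power of cryptographic cheap talk," *CRYPTO*, 2013.

[24] M. Lepinski, S. Micali, and A. Shelat, "Collusion-free protocols," *STOC*, 2005.
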